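# A nearly quadratic lower bound for strong formulations of arc routing pricing on sparse graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Arc routing; Column generation; Extended formulations; Connectivity inequalities

**Abstract.** Letchford and Oukil modelled the pricing of elementary routes for the *capacitated arc routing problem* (CARP) as a mixed-integer program of size $O(|E|)$. Its LP relaxation implies only a weak form of the connectivity inequalities. Multi-commodity flows imply them in full, but need size $O(|E|^2)$. We prove, with no complexity assumption, that this loss of sparsity is essentially unavoidable in the worst case. For every $\varepsilon>0$, there are (non-planar) graphs of maximum degree three on which every linear relaxation that implies the connectivity inequalities has $\Omega(|E|^{2-\varepsilon})$ inequalities, whatever additional variables it uses. The bound holds with unit demands once the vehicle capacity reaches $\sqrt{|E|}$, and the exponent in this threshold is best possible.

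## 1. Introduction

A mixed-integer program (MIP) is most useful when it is small and has a strong LP relaxation. For routing problems on sparse graphs, the known formulations usually offer only one of these properties. This paper shows that, for a basic arc routing problem, one cannot have both.

An instance of the *capacitated arc routing problem* (CARP) [1] consists of a connected undirected graph $G=(V,E)$ with edge costs $c_e>0$, a depot, a set $E_R\subseteq E$ of *required* edges with demands $q_e>0$, and a capacity $Q$. An (elementary) *route* is a closed walk from the depot that services some of the required edges it traverses, each at most once, with total demand at most $Q$. Column generation leads to the *pricing problem*: given dual prices $\pi_e\ge0$, find a route whose cost, less the prices of the edges serviced, is minimum.

Letchford and Oukil [2] formulated this problem with $O(|E|)$ variables and constraints. They showed that their LP relaxation implies exponentially many cut inequalities. These are diluted versions of the *connectivity inequalities*, which say that a vehicle servicing an edge inside a vertex set must enter and leave that set. The undiluted inequalities can be imposed with one flow for each required edge, but the size then becomes $O(|E||E_R|)$. We ask whether some other choice of variables gives this strength at close to linear size.

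The answer is no. For every $\varepsilon>0$, we construct instances with maximum degree three, unit demands and all edges required, for which the following hold.

1. When the capacity is not binding, any linear relaxation that implies the connectivity inequalities has $\Omega(|E|^{2-\varepsilon})$ inequalities. One of linear size implies only a fraction $O(|E|^{-1+\varepsilon})$ of them, under an explicit distribution (Theorem 1).
2. The same number is needed to match the lower bound that the connectivity inequalities give, even if all costs are fixed at one, provided that the constraints do not depend on the prices (Theorem 2).
3. For general capacity, the number needed to imply the inequalities is $\Omega(|E|\min\{Q^2,|E|\}^{1-\varepsilon})$, once this minimum is large enough (Theorem 3). This is nearly tight (Theorem 4).

We know of no earlier superlinear bound for the connectivity inequalities of this problem. The closest result, due to Pelleriti and Pokutta [3], concerns spanning trees and has exponent $3/2$ in $|E|$.

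Section 2 reviews the known formulations and lower bounds. Section 3 describes the instances and proves the main combinatorial estimate. Sections 4 and 5 treat large and general capacities, respectively, and Section 6 lists some open questions.

We write $V'$ for the set of non-depot vertices. For $S\subseteq V'$, the set $\delta(S)$ contains the edges with exactly one end in $S$, and $E_R(S)$ contains the required edges with both ends in $S$. The *vector* of a route is $(x,y)$, where $x_e\in\{0,1\}$ indicates service of $e$, and $y_e$ counts all traversals of $e$. We put $y(F)=\sum_{e\in F}y_e$ and $[K]=\{1,\dots,K\}$. The complement of a binary string $s$ is $\bar s$.

## 2. Existing formulations and lower bounds

The leading exact algorithms for the CARP price by dynamic programming; see Bode and Irnich [4] and Pecin and Uchoa [5]. Here we review only approaches based on linear programming.

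### 2.1. The single-commodity approach

The formulation in [2] represents the load of the vehicle by one flow. Proposition 1 of that paper, rewritten in undirected variables, states that its LP relaxation implies

$$Q\,y(\delta(S))\ \ge\ 2\sum_{e\in E_R(S)\cup(E_R\cap\delta(S))}q_ex_e\qquad(S\subseteq V').\tag{1}$$

Thus one serviced edge of unit demand contributes only $2/Q$ to the bound on $y(\delta(S))$.

### 2.2. The cut and multi-commodity approaches

Every route satisfies the connectivity inequalities

$$y(\delta(S))\ \ge\ 2x_e\qquad(S\subseteq V',\ e\in E_R(S)).\tag{2}$$

They appear, for each vehicle, in the formulation of Belenguer and Benavent [6]. By the max-flow min-cut theorem, they can be replaced by one flow for each required edge. This device goes back to Wong [7]. Letchford, Nasiri and Theis [8] adapted it to sparse graphs for several single-vehicle problems.

We call a system of linear equations and inequalities, in $(x,y)$ and any further variables, a *relaxation* if the vector of every route that is a simple cycle extends to a solution. Asking only for simple cycles makes our lower bounds stronger, and it allows all the static restrictions on traversals used in [2]. The *size* of a relaxation is its number of inequalities. A relaxation is *strong* if all its solutions satisfy (2).

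### 2.3. Lower bounds on size

A *rectangle* in a non-negative matrix is a product $\mathcal A\times\mathcal B$ of a set of rows and a set of columns that contains no zero entry. We use the following form of an argument of Yannakakis [9].

**Lemma 1.** *Let $D$ be a matrix and $P$ a non-empty polyhedron defined by equations and $N$ inequalities. Suppose that each column has a point of $P$, that each row has an affine function that is non-negative on $P$, and that each entry is the value of its row's function at its column's point. Then $N+1$ rectangles cover the positive entries of $D$.*

**Proof.** By Farkas' lemma, each row's function agrees on $P$ with a non-negative combination of $N+1$ functions, namely the constant 1 and the $N$ slacks. For each of these functions, take the rows in which it has a positive coefficient and the columns at whose points it is positive. These products are rectangles, and they cover all positive entries. $\square$

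Khoshkhah and Theis [10] showed that, for the spanning tree polytope of a complete graph, this method cannot beat the trivial bound by more than a logarithmic factor. Using other means, Pelleriti and Pokutta [3] recently proved a bound of $\Omega(|V|^3/\log^7|V|)$ for that polytope. They deduced a bound of $\Omega(|V|^{3/2}/\log^7|V|)$ for random cubic graphs.

Both bounds have exponent $3/2$ in $|E|$. No bound inherited from a complete minor can do better, since such a minor has $O(\sqrt{|E|})$ vertices and a flow formulation of cubic size. We therefore work with sparse graphs directly. In this setting, and with optional service, rectangles turn out to be enough.

## 3. A family of sparse instances

Fix integers $d\ge1$ and $n\ge2$, and put $K=n^d$. Eventually $d$ will be a large constant and $n$ will grow.

### 3.1. The graph

We first build a graph $G_0$ from a *network* and a *ladder*.

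The network consists of three butterfly graphs in series. It has a vertex $(t,w)$ for each *position* $t\in\{0,\dots,3d\}$ and each $w\in\mathbb Z_n^d$. We join $(t-1,w)$ to $(t,w')$ whenever $w$ and $w'$ agree outside the coordinate congruent to $t$ modulo $d$.

A *triple* is an element $\tau=(\alpha,\beta,\gamma)$ of $(\mathbb Z_n^d)^3$ with $\alpha+\beta+\gamma=0$. There are $K^2$ triples, and any two components determine the third. The path $P_\tau$ starts at $(0,\alpha)$ and overwrites one coordinate at each step, so as to pass through $(d,\beta)$ and $(2d,\gamma)$ and end at $(3d,\alpha)$. We identify $P_\tau$ with its vertex set, and write $P_\tau[t,t']$ for its vertices in positions $t,\dots,t'$.

**Lemma 2.** *If $P_\sigma$ and $P_\tau$ share vertices in positions $t<t'$, and $t'-t\le2d$, then $P_\sigma[t,t']=P_\tau[t,t']$.*

**Proof.** If $t'-t\le d$, each coordinate is overwritten at most once between the two positions. The two shared vertices then determine those between them. Otherwise, each coordinate $k$ is overwritten once or twice. The shared vertices then reveal two of $\alpha_k,\beta_k,\gamma_k$, and hence all three. So $\sigma=\tau$. $\square$

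The ladder has two vertices $u(j,0)$ and $u(j,1)$ on each *level* $j\in[K+1]$. Consecutive levels are joined by all four possible edges. The depot is joined to both vertices on level $K+1$.

Fix a bijection $\ell:\mathbb Z_n^d\to[K]$. For each $\alpha$, join both $(0,\alpha)$ and $(3d,\alpha)$ to both vertices on level $\ell(\alpha)+1$. The *level* of a triple $\tau=(\alpha,\beta,\gamma)$ is $\ell(\tau)=\ell(\alpha)$. This completes $G_0$, which has $3dKn+8K+2\le8dn^{d+1}$ edges.

To obtain $G$, replace each non-depot vertex by a path having one vertex for each incident edge, and attach the edges to distinct vertices of that path. Then $G$ has maximum degree three and at most three times as many edges, so

$$|E|\le24\,d\,n^{d+1}.\tag{3}$$

For a ladder vertex on level $j\le K$, attach the two edges leading to level $j+1$ to the last two vertices of its path. *Mark* the path edge that separates these two vertices from the others. (On level 1, which our routes never visit, mark the only edge of the path.) All edges of $G$ are required and have unit demand.

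Vertex sets and simple cycles of $G_0$ expand to vertex sets and simple cycles of $G$. This preserves the number of times that a cycle crosses a cut, so we describe both in $G_0$.

### 3.2. Routes and inequalities

We now define a matrix $D$ whose columns are routes and whose rows are connectivity inequalities. We ignore the capacity for the moment.

A column is indexed by $(\tau,s,J)$. Here $\tau$ is a triple, say of level $i$, while $s=(s_{i+1},\dots,s_{K+1})$ is a binary string and $J\subseteq[K]$. The route is the following simple cycle.

1. From the depot, descend the *left strand* $u(K+1,\bar s_{K+1}),\dots,u(i+1,\bar s_{i+1})$.
2. Follow $P_\tau$ from position $0$ to position $3d$.
3. Climb the *right strand* $u(i+1,s_{i+1}),\dots,u(K+1,s_{K+1})$, and return to the depot.

This cycle traverses both marked edges on each of the levels $i+1,\dots,K$, and no other marked edge. It services those whose level is in $J$, and nothing else. Its load is at most $2|J|$.

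A row is indexed by $(j,r,W)$. Here $j\in[K]$ is the *level* of the row, $r=(r_1,\dots,r_j)$ is a binary string, and $W$ is a set of network vertices. The row is the inequality (2) in which

$$S=W\cup\{u(1,r_1),\dots,u(j,r_j)\}$$

and $e$ is the marked edge of $u(j,r_j)$.

The entries of $D$ are the slacks $y(\delta(S))-2x_e$. We need the following zeros.

**Lemma 3.** *Consider a row $(j,r,W)$ and a column $(\sigma,s,J)$ with $j\in J$ and $j\ge\ell(\sigma)$. Their entry is zero in each of the following cases.*

*(R) The strings $s$ and $r$ agree on levels $\ell(\sigma)+1,\dots,j$. Moreover, either $W\cap P_\sigma=\emptyset$, or $j>\ell(\sigma)$ and $W\cap P_\sigma=P_\sigma[d,3d]$.*

*(L) The strings $\bar s$ and $r$ agree on those levels. Moreover, either $W\cap P_\sigma=\emptyset$, or $j>\ell(\sigma)$ and $W\cap P_\sigma=P_\sigma[0,2d]$.*

**Proof.** If $j=\ell(\sigma)$, the cycle avoids $S$, so $y(\delta(S))=x_e=0$. Suppose that $j>\ell(\sigma)$, so that $x_e=1$. In case (R), the cycle meets $S$ in $W\cap P_\sigma$ and in the part of the right strand up to level $j$. These vertices are consecutive on the cycle, so $y(\delta(S))=2$. Case (L) is the same with the left strand. $\square$

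Next we single out some positive entries. For a triple $\tau$ of level $i$, a *$\tau$-test* consists of three independent random objects:

- a uniform binary string $r=(r_1,\dots,r_i)$;
- a uniform binary string $s=(s_{i+1},\dots,s_{K+1})$;
- a set $W$ of network vertices, uniform subject to $W\cap P_\tau=P_\tau[d,2d]$.

For every $J$, the entry in row $(i,r,W)$ and column $(\tau,s,J)$ equals 2. Indeed, the cycle meets $S$ only in $P_\tau[d,2d]$, and it does not visit level $i$.

The *$J$-weight* of a rectangle $\mathcal A\times\mathcal B$ is

$$\sum_{\tau:\ \ell(\tau)\in J}\Pr\big[(\ell(\tau),r,W)\in\mathcal A\ \text{ and }\ (\tau,s,J)\in\mathcal B\big],$$

where each probability refers to a $\tau$-test.

### 3.3. Rectangles have small weight

The idea of this subsection is as follows. A rectangle can avoid the zeros of type (R) by fixing $\gamma$, and those of type (L) by fixing $\beta$. The random strings force it to guard against both types, and $\beta$ and $\gamma$ together determine the triple.

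Put

$$L=3d+1,\qquad k=\lceil2^{L+1}\ln K\rceil,\qquad h=L!\,k^L,\qquad H=2h^2+1.$$

For fixed $d$, the number $H$ is polylogarithmic in $K$.

Fix a rectangle $\mathcal A\times\mathcal B$ and a set $J$. In this subsection, all triples have their level in $J$. Define

$$A_\tau=\Big\{r:\ \Pr_W\big[(\ell(\tau),r,W)\in\mathcal A\big]>K^{-2}\Big\},\qquad B_\tau=\{s:\ (\tau,s,J)\in\mathcal B\},$$

where $W$ is drawn as in a $\tau$-test.

Let $\omega\in\{0,1\}^{K+1}$, and let $F$ be a set of triples whose highest level is $j^*$. We call $F$ a *right chain for $\omega$* if, for every $\sigma\in F$:

(i) the prefix of $\omega$ of length $\ell(\sigma)$ belongs to $A_\sigma$;

(ii) for some $s\in B_\sigma$, the string $s$ agrees with $\omega$ on levels $\ell(\sigma)+1,\dots,j^*$.

A *left chain* is defined in the same way, except that in (ii) it is $\bar s$ that must agree with $\omega$. The empty set counts as a chain.

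We shall use the sunflower lemma of Erdős and Rado [11], in the spirit of Razborov's bounds for monotone circuits [12]. It states that, among more than $L!\,k^L$ distinct sets of size $L$, there are $k+1$ whose pairwise intersections are all equal.

**Lemma 4.** *The triples in a right chain have at most $h$ distinct values of $\gamma$. Those in a left chain have at most $h$ distinct values of $\beta$.*

**Proof.** Suppose that a right chain for $\omega$ has more than $h$ values of $\gamma$. By the sunflower lemma, it contains $k+1$ triples with distinct values of $\gamma$ whose paths meet pairwise in the same set $C$. Note that $C$ has no vertex in position $2d$.

Let $\tau$ be one of these triples with the highest level, say $j$. Let $r$ be the prefix of $\omega$ of length $j$, so that $r\in A_\tau$. For each of the other $k$ triples $\sigma$, we choose a set $Z_\sigma\subseteq P_\sigma$.

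*Case 1: $C$ has no vertex in positions $d,\dots,2d$.* Put $Z_\sigma=\emptyset$.

*Case 2: $C$ has a vertex in a position $t$ with $d\le t<2d$.* Then $C$ has no vertex in a position $t'>2d$. Otherwise, since $t'-t\le2d$, Lemma 2 would give it a vertex in position $2d$. In particular, $P_\sigma$ and $P_\tau$ end at different vertices, and therefore $\ell(\sigma)<j$. Put $Z_\sigma=P_\sigma[d,3d]$.

In both cases, $Z_\sigma\cap C=P_\tau[d,2d]\cap C$.

Now draw $W$ as in a $\tau$-test. The condition $W\cap P_\sigma=Z_\sigma$ holds automatically on $C$. The sets $P_\sigma\setminus C$ are disjoint from each other and from $P_\tau$. Hence the $k$ events $W\cap P_\sigma=Z_\sigma$ are independent, and each has probability at least $2^{-L}$.

If one of these events occurs, then (ii) and Lemma 3(R) give a column of $\mathcal B$ with a zero in row $(j,r,W)$. That row is then not in $\mathcal A$. Thus

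$$\Pr_W[(j,r,W)\in\mathcal A]\le(1-2^{-L})^k\le K^{-2},$$

contradicting $r\in A_\tau$.

For a left chain, take distinct values of $\beta$, so that $C$ avoids position $d$. Case 1 is unchanged. In Case 2, $C$ has a vertex in a position $t$ with $d<t\le2d$. By Lemma 2 it has none in a position below $d$. The paths then start at different vertices, so $\ell(\sigma)<j$. Put $Z_\sigma=P_\sigma[0,2d]$, and conclude using Lemma 3(L). $\square$

Neither half of Lemma 4 bounds the number of triples, since $K$ triples share each value of $\gamma$ or $\beta$. We combine the two halves by asking which of a triple's two values appears on a lower level.

**Proposition 1.** *For every $J\subseteq[K]$, every rectangle of $D$ has $J$-weight at most $H$.*

**Proof.** Let $\mathcal T$ be the set of all $z=(\tau,r,s)$ with $\ell(\tau)\in J$, $r\in A_\tau$ and $s\in B_\tau$. For each of the at most $K^2$ triples, the strings $r\notin A_\tau$ contribute at most $K^{-2}$ to the weight. So the weight is at most $1+|\mathcal T|/2^{K+1}$, and it suffices to show that

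$$|\mathcal T|\le 2h^2\cdot2^{K+1}.$$

For $\omega\in\{0,1\}^{K+1}$, and with juxtaposition denoting concatenation, put

$$F_R(\omega)=\{\tau:\ (\tau,r,s)\in\mathcal T\text{ for some }r,s\text{ with }rs=\omega\},$$
$$F_L(\omega)=\{\tau:\ (\tau,r,s)\in\mathcal T\text{ for some }r,s\text{ with }r\bar s=\omega\}.$$

These are a right chain and a left chain for $\omega$, respectively.

Let $z=(\tau,r,s)\in\mathcal T$. Then $\tau$ belongs to both $F_R(rs)$ and $F_L(r\bar s)$. Define:

- $\rho(z)$, the lowest level of a triple in $F_R(rs)$ with the same $\gamma$ as $\tau$;
- $\lambda(z)$, the lowest level of a triple in $F_L(r\bar s)$ with the same $\beta$ as $\tau$.

Both numbers are at most $\ell(\tau)$.

We first count the elements with $\lambda(z)\le\rho(z)$. Fix $\omega=rs$. By Lemma 4, applied to $F_R(\omega)$, there are at most $h$ choices for $\gamma$. Fix one. All the elements now under consideration have the same value of $\rho(z)$, say $\rho$, and each is determined by its $\beta$.

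For each such $z=(\tau,r,s)$, choose $\sigma_z\in F_L(r\bar s)$ of level $\lambda(z)$ with the same $\beta$ as $\tau$. Every $\sigma_z$ has level at most $\rho$. The string $r\bar s$ depends on $z$, but it always agrees with $\omega$ on levels $1,\dots,\rho$, because $\rho\le\ell(\tau)$. Conditions (i) and (ii) for the set $\{\sigma_z\}$ involve only those levels. Hence $\{\sigma_z\}$ is a left chain for $\omega$.

By Lemma 4, there are at most $h$ choices for $\beta$. So at most $h^2\,2^{K+1}$ elements satisfy $\lambda(z)\le\rho(z)$.

The elements with $\rho(z)\le\lambda(z)$ are counted symmetrically. Fix $\omega=r\bar s$ and one of at most $h$ values of $\beta$. This fixes $\lambda(z)=\lambda$. For each $z$, choose a triple in $F_R(rs)$ of level $\rho(z)\le\lambda$ with the same $\gamma$ as $\tau$. Since $rs$ agrees with $\omega$ up to level $\lambda$, the chosen triples form a right chain for $\omega$. So there are at most $h$ choices for $\gamma$, and again at most $h^2\,2^{K+1}$ elements. $\square$

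## 4. Lower bounds for large capacity

### 4.1. Implying the connectivity inequalities

The tests have total weight $K^2$, while the graph has only $O(K^{1+1/d})$ edges. Proposition 1 therefore gives our main result.

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $m$, there is an instance with at most $m$ edges, maximum degree three, $E_R=E$, unit demands and $Q=m$, together with a probability distribution on its connectivity inequalities, with the following property. A relaxation of size $N$ implies a random inequality from this distribution with probability at most*

$$\frac{N+1}{m^{2-\varepsilon}}.$$

*In particular, every strong relaxation has size at least $m^{2-\varepsilon}-1$.*

**Proof.** Fix $d$ with $2/(d+1)<\varepsilon$, and let $n$ be the largest integer with $64dn^{d+1}\le m$. By (3), $G$ has at most $m$ edges. Also $K^2=\Omega(m^{2-2/(d+1)})$, so $K^2/H\ge m^{2-\varepsilon}$ when $m$ is large.

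To draw an inequality, choose a uniform triple $\tau$ and a $\tau$-test, and take the row $(\ell(\tau),r,W)$. Let $\theta$ be the probability that the given relaxation implies it.

All columns of $D$ are feasible routes and simple cycles. We can therefore apply Lemma 1 to the rows that the relaxation implies, obtaining $N+1$ rectangles. Whenever the row of a test is implied, its entry in column $(\tau,s,[K])$ lies in one of them. So their $[K]$-weights sum to at least $\theta K^2$. Proposition 1 gives $\theta K^2\le(N+1)H$. $\square$

The whole trade-off is nearly tight. Given any distribution on the inequalities (2), introduce a flow for each of the $t$ most likely edges $e$. This has size $O(t|E|)$, and it implies a random inequality with probability at least $t/|E|$.

### 4.2. Fixed costs

During column generation, only the prices change. One might hope to gain by tailoring the formulation to the costs, or by dispensing with the variables $y$. To rule this out, we use the general notion of formulation of Braun, Pokutta and Zink [13].

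A *linear model* of an instance consists of a polyhedron $P$, a point of $P$ for each route that is a simple cycle, and an affine function $\varphi_\pi$ for each price vector $\pi$. The value of $\varphi_\pi$ at the point of a route must be that route's reduced cost. The polyhedron and the points may depend on the whole instance, but not on $\pi$. The *size* of the model is the number of inequalities defining $P$, and its *bound* is $\inf_P\varphi_\pi$.

**Theorem 2.** *Give every edge of the instance in Theorem 1 unit cost. There is a distribution on price vectors $\pi\in\{\frac12,1,2\}^E$ such that:*

*(a) for every $\pi$ in its support, the inequalities (2) and $x\le y$ imply that the reduced cost is non-negative;*

*(b) a linear model of size $N$ has a non-negative bound with probability at most $(N+1)/m^{2-\varepsilon}$.*

**Proof.** Draw an inequality $y(\delta(S))\ge2x_{e^*}$ as in Theorem 1. Give price $\frac12$ to the edges of $\delta(S)$, price 2 to $e^*$, and price 1 to all other edges. The reduced cost of $(x,y)$ is then

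$$\sum_{e\notin\delta(S)}(y_e-x_e)+\tfrac12\sum_{e\in\delta(S)}(y_e-x_e)+\tfrac12\big(y(\delta(S))-2x_{e^*}\big).$$

This proves (a).

For (b), associate with the column $(\tau,s,[K])$ the route that follows the same cycle and services every edge on it. This route is feasible and has $x=y$. Its reduced cost is therefore half of the corresponding entry of $D$. Apply Lemma 1, with the functions $2\varphi_\pi$, to these columns and to the rows for which the bound is non-negative. The weight argument in the proof of Theorem 1 now applies unchanged. $\square$

All these prices are positive, so the rule in [2] that fixes the service variables of zero-price edges has no effect. We do not claim that the prices arise from a particular master problem.

## 5. The effect of vehicle capacity

The routes used so far service many edges. We now show that about $\sqrt{|E|}$ services per route already force nearly quadratic size, and that no smaller power of $|E|$ does.

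### 5.1. A lower bound

The additional ingredient is the standard argument for cover-free families, in which one added element destroys one rectangle. Fiorini et al. [14] obtained a quadratic bound of a similar kind for neighbourly polytopes. Put $p=\lceil\sqrt K\rceil$.

**Lemma 5.** *At least $K^2/(2H)$ rectangles are needed to cover the positive entries of $D$ in the columns with $|J|\le2p$.*

**Proof.** Take a cover by $R$ rectangles. Enlarge each rectangle $\mathcal A\times\mathcal B$ so that $\mathcal B$ contains every column of $D$, with any $J$, that is positive in all rows of $\mathcal A$.

Partition $[K]$ into at most $p$ blocks of size at most $p$, and let $J_\tau$ be the block containing $\ell(\tau)$. Given a $\tau$-test, consider the rectangles containing its row. Let $X$ count those that contain the column $(\tau,s,[K])$, and let $Y$ count those that contain the column $(\tau,s,J_\tau)$. We claim that

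$$X+Y/p\ge1.\tag{4}$$

Suppose not, so that $X=0$ and $Y<p$. By the enlargement, each of the $Y$ rectangles has a row with a zero in column $(\tau,s,[K])$. Select one such row from each, and add the levels of the selected rows to $J_\tau$. This gives a set $J'$ with $|J'|\le2p$. An entry depends on $J$ only through whether the level of its row lies in $J$. So each selected row also has a zero in column $(\tau,s,J')$, and none of the $Y$ rectangles contains that column.

However, the row of the test is positive in column $(\tau,s,J')$, so some rectangle contains both. Entries cannot decrease when $J$ shrinks. That rectangle therefore also contains $(\tau,s,J_\tau)$, and so it is one of the $Y$. This contradiction proves (4).

Take expectations in (4) and sum over all triples. Proposition 1, applied to $[K]$ and to each block, gives $K^2\le RH+(pRH)/p=2RH$. $\square$

**Theorem 3.** *For every $\varepsilon>0$, there is an $M_0$ such that the following holds whenever $m$ and $Q$ are positive integers with $M=\min\{Q^2,m\}\ge M_0$. There is an instance with at most $m$ edges, maximum degree three, $E_R=E$, unit demands and capacity $Q$, for which every strong relaxation has size at least $mM^{1-\varepsilon}$.*

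**Proof.** Fix $d$ with $2/(d+1)<\varepsilon$, and let $n$ be the largest integer with $64dn^{d+1}\le M$. Then $K\le M/64$, so $4p\le8\sqrt K\le Q$. Every column with $|J|\le2p$ is therefore a feasible route.

Take $\lfloor m/M\rfloor$ copies of $G_0$ that share the depot, the two vertices on level $K+1$ and the two depot edges, and are otherwise disjoint. Reduce the degrees as in Section 3.1. As in (3), the resulting graph has at most $m$ edges.

A row from one copy has a zero in every column from another, because the cycle avoids $S$. Each non-empty rectangle thus lies within one copy. For a strong relaxation of size $N$, Lemmas 1 and 5 give

$$N+1\ \ge\ \Big\lfloor\frac mM\Big\rfloor\frac{K^2}{2H}\ \ge\ \frac{mK^2}{4MH}.$$

Here $K^2=\Omega(M^{2-2/(d+1)})$ and $H$ is polylogarithmic in $M$. The result follows when $M$ is large. $\square$

### 5.2. A nearly matching formulation

When routes service few edges, many required edges can share one flow. We arrange this by combining hashing with the disjunctive construction of Balas [15], as Kaibel, Pashkovich and Theis [16] did for small matchings. The hashing has two stages, as in Fredman, Komlós and Szemerédi [17].

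Call a homogeneous linear system a *$t$-system* if it implies (2), and if the vector of every route servicing at most $t$ edges extends to a solution.

To construct a 1-system, fix an end-vertex $v(e)$ of each required edge. Introduce flow variables $g_{ij},g_{ji}\ge0$ for each edge, and impose $x\ge0$ and

$$g_{ij}+g_{ji}\le y_e\qquad(e=\{i,j\}\in E),$$
$$\sum_j(g_{ji}-g_{ij})=2\sum_{e:\,v(e)=i}x_e\qquad(i\in V').$$

Summing the equations over $S$ yields (2). A route that services only $e$ splits into two walks from the depot to $v(e)$, and we send one unit along each. If nothing is serviced, we take $g=0$.

Next, suppose that we have a $t$-system and $f$ partitions of $E_R$, each with at most $b$ classes. Suppose that every set of at most $t'$ required edges is *spread* by one of the partitions, meaning that it has at most $t$ edges in each class. Write

$$(x,y)=\sum_\Pi(x^\Pi,y^\Pi),$$

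with one term for each partition $\Pi$. For each class $C$ of $\Pi$, impose a copy of the $t$-system on $(x^\Pi|_C,\,y^\Pi)$, where $x^\Pi|_C$ is $x^\Pi$ with its entries outside $C$ set to zero.

Each $(x^\Pi,y^\Pi)$ then satisfies (2), and hence so does the sum. To represent a route with at most $t'$ services, assign it to a partition that spreads its serviced edges, and set the other terms to zero. We have thus obtained a $t'$-system that is larger by a factor $O(fb)$.

**Theorem 4.** *Consider any instance in which no route services more than $\kappa$ edges, where $1\le\kappa\le|E_R|$. There is a strong relaxation, valid for all routes, whose number of variables and constraints is*

$$O\big(|E|\min\{|E_R|,\ \kappa^2\log^5|E|\}\big).$$

**Proof.** The single partition into singletons gives the first bound. This is the multi-commodity formulation.

For the second, assign edges to classes independently and uniformly. Suppose that each fixed set of at most $t'$ edges is spread with probability at least $\frac12$. There are at most $(|E|+1)^{t'}$ such sets. By the union bound, a suitable family of $f=O(t'\log|E|)$ partitions exists.

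Put $a=\lceil\log_2(2\kappa)\rceil$. First take $t=1$, $t'=a$ and $b=a^2$. The failure probability is at most $\binom a2/a^2<\frac12$. Then take $t=a$, $t'=\kappa$ and $b=\kappa$. The failure probability is at most

$$\kappa\binom{\kappa}{a+1}\kappa^{-(a+1)}\le\frac{\kappa}{(a+1)!}\le\frac{\kappa}{2^a}\le\frac12.$$

The two steps turn the 1-system, of size $O(|E|)$, into a $\kappa$-system of size $O(|E|\,a^3\kappa^2\log^2|E|)$. $\square$

With unit demands, one may take $\kappa=\min\{Q,|E_R|\}$. So, for instances with at most $m$ edges and capacity $Q=\lfloor m^\eta\rfloor$, where $\eta>0$ is fixed, the smallest strong relaxation has worst-case size $m^{\min\{1+2\eta,\,2\}+o(1)}$.

## 6. Concluding remarks

The inequalities (1) can be obtained at linear size. We have shown that obtaining (2) can require nearly quadratic size, even when no vertex has degree above three. Since (2) can be separated by minimum cut computations, this supports the suggestion in [2] that the pricing problem be solved by branch-and-cut.

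Theorem 1 also carries over to node routing. In the columns with $J=[K]$, a marked edge is serviced exactly when its end-vertices are visited. The same bound therefore holds for the inequalities $y(\delta(S))\ge2z_v$ $(v\in S\subseteq V')$ of the prize-collecting travelling salesman problem, where $z_v$ indicates that the cycle visits $v$.

Three questions remain open. First, our graphs are not planar, and we do not know the correct size for planar graphs. For planar spanning trees it is linear (Williams [18]). Second, our proof uses exact zeros of the slack matrix, so it gives no bound for relaxations that imply (2) only up to a constant factor. Third, the proof relies on service being optional. It does not decide whether the exponent $3/2$ in [3] can be raised to 2 for the spanning tree polytopes of sparse graphs.
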